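# The Minimax Signal Strength for Variable Selection in Censored Quantile Regression under a Smooth Sparse Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Zhou and Li (2013) proved selection consistency for censored quantile regression at a single quantile level. They assumed a fixed number of covariates, fixed coefficients, and an index model for the survival time with root-$n$ estimable directions. We allow the number of covariates $p$ to be far larger than $n$. Either the survival time or the censoring time follows a model with a fixed number $q$ of indices in at most $k$ covariates, and we need not know which one does. At most $k$ quantile coefficients are nonzero. Assume sub-Gaussian covariates, regularity and follow-up conditions near the target quantile, and a link function of smoothness greater than $q$. If $p\ge n^{\varepsilon}$, $k\le p^{1/2-\varepsilon}$ and $k\log p=o(n)$, we show that the smallest coefficient size permitting exact selection is of order $\sqrt{\log p/n}+k\log p/n$. The second term is needed even when only two coefficients are nonzero. The procedure attaining this order estimates no index directions. It uses known bounds on the model constants and is not computationally efficient.

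*Key words and phrases:* Defensive forecasting, dimension reduction, double robustness, minimax rate, quantile regression, survival analysis, variable selection.

## 1. Introduction

A covariate may affect one quantile of a survival distribution and leave another unchanged, so it is natural to select variables at the level of interest alone. Censoring makes this difficult. A covariate with no effect on the target quantile may still drive both early failure and dropout, and ignoring it then biases the other coefficients. With many candidate covariates, the basic question is how strong a signal must be to stand out from this bias.

Single-level methods for covariate-dependent censoring include those of Wang and Wang (2009), Leng and Tong (2013) and De Backer, El Ghouch and Van Keilegom (2019). Shows, Lu and Zhang (2010) treated selection under unconditionally independent censoring. Closest to this paper, Wang, Zhou and Li (2013) combined redistribution of mass, dimension reduction and the adaptive lasso. Their Theorem 2 gives selection consistency for fixed $p$ and fixed coefficients, and they left growing dimension open.

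Later high-dimensional theory concerns a different model, in which a whole range of quantiles is linear and sparse and there is no censoring below that range. There, Zheng, Peng and He (2018) obtained selection consistency, and Fei et al. (2023) developed inference. He et al. (2022) obtained the estimation rate $\sqrt{s\log p/n}$ for sparsity $s$ when $n\gtrsim s^3\log p$. These results do not apply when only one quantile is linear. To our knowledge, the signal strength needed in that case was not known.

This paper goes beyond the theorem of Wang, Zhou and Li in three ways. First, the dimension and the number of relevant covariates may grow, subject only to $k\log(np)=o(n)$. Second, the index model may hold for either time variable, with no smoothness in the covariates required of the other, and no estimator of the directions is needed. Third, in the regime described in the abstract, we determine the necessary and sufficient signal strength up to a constant factor:

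$$r_n=\sqrt{\frac{\log p}{n}}+\frac{k\log p}{n}.\tag{1.1}$$

Remark 1 compares our regularity conditions with theirs.

Several ideas are borrowed. The pseudo-outcome is the doubly robust transformation of Robins and Rotnitzky (1992) and Rubin and van der Laan (2007). Its nuisance curves are chosen by defensive forecasting (Vovk, Takemura and Shafer, 2005; Vovk and Shafer, 2005). The weights are chosen by Blackwell's (1956) approachability rule; see Deshpande et al. (2018) for related online debiasing. The initial estimator is a tournament in the manner of Birgé (2006), and we count subsets as Wainwright (2009) does.

For uncensored problems, it is known that one structured nuisance function can suffice; see Athey, Imbens and Wager (2018), Wang and Shah (2020), Hirshberg and Wager (2021) and Gu et al. (2026). The lower bound uses mixtures as in Robins et al. (2009) and Cai and Guo (2017). In the latter paper, $k\log p/n$ appears in the length of confidence intervals for linear regression.

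## 2. Variable Selection at a Single Quantile Level

### 2.1. Model setup

Let $T$ be the survival time, possibly transformed, and let $C$ be the censoring time, which may be infinite. They are independent given $x\in\mathbb R^p$. We observe $2n$ independent copies of $(x,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$, and split them into two halves of size $n$.

Write $S_0(t|x)=P(T>t|x)$ and $G_0(t|x)=P(C>t|x)$. For one fixed $\tau\in(0,1)$, we assume throughout that

$$S_0(x^T\beta_0|x)=1-\tau.\tag{2.1}$$

The goal is to recover $\mathcal A_0=\{j:\beta_{0j}\ne0\}$.

Fix an integer $q\ge1$ and constants $\alpha>0$ and $K\ge2$. The integers $2\le k\le p$ may vary with $n$. A conditional survival function *follows the index model* if it equals

$$g(t,\Gamma^Tx),\tag{2.2}$$

where $\Gamma$ and $g$ are *admissible* in the following sense.

- The $p\times q$ matrix $\Gamma$ has at most $k$ nonzero rows, and its columns have Euclidean norm at most one.
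- The link $g:\mathbb R\times\mathbb R^q\to[0,1]$ is nonincreasing and $K$-Lipschitz in $t$. Each $g(t,\cdot)$ has $\alpha$-Hölder norm at most $K$, as defined in van der Vaart and Wellner (1996, Section 2.7.1).

Put $L=\log(np)$, $\eta=1/(3K)$, $\gamma=1+q/\alpha$, and

$$\zeta=\min\Big\{\frac2{2+\gamma},\frac1\gamma\Big\},\qquad \omega_n=(\log n)^{2q+3}n^{-\zeta},\qquad \rho=\Big(\frac{kL}n+\omega_n\Big)^{1/2}.$$

Then $\omega_n\to0$ for every $\alpha>0$, and $\omega_n=o(n^{-1/2})$ when $\alpha>q$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $(\tau,K,q,\alpha)$, and $\|\cdot\|$ is the Euclidean norm.

### 2.2. Pseudo-outcomes

We first round the data. Let $R=\lceil\log^2n\rceil$ and $\Delta=n^{-3}$. The multiples of $\Delta$ in $[-R,R]$ are the *failure points*. Shifting them by $-\Delta/2$ gives the *censoring points*. Let $[t]$ be the smallest failure point not below $t$, with $[t]=\infty$ for $t>R$. Each subject is recorded as

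$$O=[Y]-(1-\delta)\Delta/2 .$$

A *failure curve* is a right-continuous nonincreasing step function with values in $[0,1]$ that starts at one and jumps only at failure points. *Censoring curves* are defined likewise. We call failure and censoring the two *kinds*.

Any law $Q$ on the finitely many values of $O$ factorizes as $Q(O>t)=S_Q(t)G_Q(t)$. Here $S_Q(t)$ is the product of $1-Q(O=u)/Q(O\ge u)$ over failure points $u\le t$, with $0/0=0$, and $G_Q(t)$ is the same product over censoring points.

For curves $U,V$ of opposite kinds, let $\underline U=\max(U,1/K)$, $\underline V=\max(V,1/K)$ and $Z(u)=I(o>u)/\{\underline U(u)\underline V(u)\}$. Define

$$\psi_t(o;U,V)=\underline U(t)\Big[1+\sum_{u\le t,\ u\text{ of the kind of }U}\{Z(u)-Z(u-)\}\Big].\tag{2.3}$$

Where follow-up is adequate, this is unbiased for the true curve of the kind of $U$ if either argument is correct (Lemma 1).

Write $\psi^Q_t=\psi_t(\cdot\,;S_Q,G_Q)$. Given a curve $U$, let $U_Q$ and $V_Q$ be the curves of $Q$ of the same and of the opposite kind. Let $\psi^{Q,U}_t$ be $\psi_t^Q$ with its argument $U_Q$ replaced by $U$.

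### 2.3. Forecasting the nuisance curves

A *run* passes through one half of the sample in order. In round $i$, we use the past and $x_i$ to specify a horizon $\bar t_i$ and $N$ *tasks* $\mu_{i1},\dots,\mu_{iN}$. A task is a functional $\varphi\mapsto\sum_jm_j\varphi(u_j)$ with finitely many $u_j\le\bar t_i$ and $\sum_j|m_j|\le4K$. We then draw a forecast $Q_i$ of the law of $O_i$, observe $O_i$, and output

$$\widehat\psi_i(t)=\psi_t^{Q_i}(O_i).$$

The forecasts are designed to pass a finite family of tests.

*Working curves.* Fix a set of $e^{O(kL)}$ admissible matrices that approximates every admissible matrix, column by column, to within $n^{-2/(\alpha\wedge1)}$. Let $\Pi$ be the projection onto $[-R,R]^q$. Each $\Gamma'$ in this set and each admissible $g$ give two $x$-dependent *working curves*. The first has value $g(u,\Pi\Gamma'^Tx)$ at each failure point $u$. The second has that value at the censoring point $u-\Delta/2$.

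Let $\epsilon_l=2^{-l}n^{-1/(2+\gamma)}$, and let $J$ be the largest $l$ with $\epsilon_l\ge n^{-1/\gamma}$. For $0\le l\le J$, put $\theta_l=(n\epsilon_l^\gamma)^{-1/2}\in[\epsilon_0,1]$. Let $\mathcal N_l$ consist of a minimal $\epsilon_l$-net of the working curves of each kind, in the supremum norm over $(t,x)$.

*Tests.* A test is one of the following functions of $(Q,o)$, with curves evaluated at $x_i$ in round $i$.

- **(T1)** For $U\in\mathcal N_0$, the function $\kappa\{U(t^*)-U_Q(t^*)\}\{\psi_{t^*}(o;U,V_Q)-U_Q(t^*)\}$, where $t^*$ maximizes $|U-U_Q|$ on $(-\infty,\bar t_i]$.
- **(T2)** For $U\in\mathcal N_0$ and $r\le N$, the functions $\pm\kappa\,\mu_{ir}(\psi^Q-\psi^{Q,U})$.
- **(T3)** For $1\le l\le J$, $r\le N$, and $U\in\mathcal N_l$, $U'\in\mathcal N_{l-1}$ of the same kind at distance at most $3\epsilon_l$, the functions $\pm\kappa\theta_l\epsilon_l^{-1}\mu_{ir}(\psi^{Q,U}-\psi^{Q,U'})$.

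Here $\kappa>0$ is a sufficiently small constant depending only on $K$. Tests (T1) and (T2) have level $0$, and tests (T3) have level $l$. Each level starts with capital $1/(J+1)$, shared equally among its tests. After round $i$, the capital of a test $\phi$ is multiplied by $1+\phi(Q_i,O_i)$.

*Forecasts.* Let $\bar\phi_i$ be the average of the tests in round $i$, weighted by current capital. Let $\mathcal C_i$ be the polytope of laws $P$ with $P(O>\bar t_i)\ge1/K$, and let $\mathcal Q_i\subset\mathcal C_i$ be a finite $1/n$-net of it in $\ell_1$. Using independent randomization, draw $Q_i$ from the distribution $\nu$ on $\mathcal Q_i$ that minimizes

$$\max_{P\in\mathcal C_i}\ \sum_Q\nu(Q)\,E_P\,\bar\phi_i(Q,O).\tag{2.4}$$

Ties, here and elsewhere, are broken by fixed measurable rules.

### 2.4. Variable selection via subset tests

*Initial estimator.* Let $\mathcal B$ be the set of vectors of norm at most $K$ with at most $k$ nonzero entries, all multiples of $1/(n\sqrt k)$. Then $\log|\mathcal B|\lesssim kL$.

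For each $b,b'\in\mathcal B$, make a run on the first half of the sample. Its horizon is $\bar t_i=\min(x_i^Tb,\,x_i^Tb'+\eta)$, and its single task is $\varphi\mapsto\operatorname{sign}\{x_i^T(b'-b)\}\varphi(\bar t_i)$. Set

$$\widehat M(b,b')=\frac1n\sum_{i=1}^n\operatorname{sign}\{x_i^T(b'-b)\}\{\widehat\psi_i(\bar t_i)-1+\tau\},\qquad \widetilde\beta=\arg\min_{b\in\mathcal B}\max_{b'\in\mathcal B}\widehat M(b,b').$$

*Contrasts within a submodel.* Let $|A|\le2k$, and let $u$ be a unit vector supported in $A$. We estimate $u^T\beta_0$ by a run on the second half. Put

$$h=\sqrt\rho,\qquad t_i=x_i^T\widetilde\beta,\qquad \bar t_i=t_i+h,\qquad \partial_i\varphi=\frac{\varphi(t_i-h)-\varphi(t_i+h)}{2h}.$$

Let $x_i^A$ be $x_i$ with the entries outside $A\cup\operatorname{supp}\widetilde\beta$ set to zero. Starting from $s_0=0$, define

$$a_i=\frac{s_{i-1}}{\|s_{i-1}\|},\qquad z_i=a_i^Tx_i,\qquad w_i=2K\operatorname{sign}(z_i)\,I(|z_i|\le1/h),$$

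$$s_i=s_{i-1}+u-w_i(\partial_i\widehat\psi_i)\,x_i^A,\tag{2.5}$$

with $a_i=u$ if $s_{i-1}=0$. The tasks, indexed by $b\in\mathcal B$ and by $m=1,\dots,n$, are

$$\varphi\mapsto w_i\big[\varphi(t_i)+x_i^T(\widetilde\beta-b)\,I\{|x_i^T(\widetilde\beta-b)|\le h\}\,\partial_i\varphi\big],\tag{2.6}$$

$$\varphi\mapsto\rho\,I(i>m)\,w_iz_i\,\partial_i\varphi.\tag{2.7}$$

The estimate is

$$\widehat\theta(A,u)=u^T\widetilde\beta+\frac1n\sum_{i=1}^nw_i\{\widehat\psi_i(t_i)-1+\tau\}.$$

The vector $s_n/n$ measures the sensitivity of this estimate to errors in $\widetilde\beta$. Each weight $w_i$ pushes it back towards zero.

*Selection.* Given $\lambda>0$, call a set $A$ with $|A|\le k$ *adequate* if

$$\widehat\theta\big(A\cup B,\ \sigma/\sqrt{|B|}\big)\le\lambda\sqrt{|B|}\tag{2.8}$$

for every $B$ disjoint from $A$ with $1\le|B|\le k$ and every $\sigma\in\{-1,1\}^B$. Let $\widehat{\mathcal A}$ be an adequate set of smallest size, or the empty set if none exists. Finally, put $\widehat\beta_j=\widehat\theta(\widehat{\mathcal A},e_j)$ for $j\in\widehat{\mathcal A}$, where $e_j$ is the $j$th coordinate vector, and $\widehat\beta_j=0$ otherwise.

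### 2.5. Computation and tuning

The inputs are $\lambda$ and the bounds $(k,q,\alpha,K)$. Each forecast solves a finite linear program. These programs are exponentially large, and the search over subsets is exhaustive. The procedure therefore establishes what is statistically possible, and is not offered as a practical algorithm.

### 2.6. Asymptotic properties

In the following conditions, $a$ ranges over unit vectors with at most $3k$ nonzero entries, and $I_x=[x^T\beta_0-1/K,\ x^T\beta_0+1/K]$.

**A1** $E\exp\{(a^Tx)^2/K^2\}\le2$, $\|\beta_0\|\le K$ and $|\mathcal A_0|\le k$.

**A2** $T$ has a conditional density $f_0(t|x)\le K$, and $P(T\le-t)\le Ke^{-t/K}$ for $t>0$. With $\underline f(x)=\inf_{t\in I_x}f_0(t|x)$, we have $E\{\underline f(x)|a^Tx|\}\ge1/K$.

**A3** $P(Y>x^T\beta_0+1/K\,|\,x)\ge1/K$ almost surely.

**A4** At least one of $S_0$ and $G_0$ follows the index model (2.2).

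**A5** On $I_x$, the first two derivatives of $f_0(\cdot|x)$ exist and are bounded in absolute value by $K$.

**Remark 1.** Conditions A1–A3 are quantitative counterparts of the first three conditions of Wang, Zhou and Li (2013). They ask for more in three respects: follow-up is uniformly positive, the density bound refers to a window around the quantile, and the left tail is exponential. The last holds automatically if $T\ge0$. Condition A5 has no counterpart there, and Theorem 1 does not use it. On the other hand, $x$ may be discrete or unbounded, only one of $S_0,G_0$ must be smooth in $x$, and there are no conditions on estimated directions, kernels or bandwidths.

We begin with the initial estimator.

**Theorem 1.** *Assume A1–A4. There are $c_0,c_1>0$, depending only on $(\tau,K,q,\alpha)$, such that if $\rho\le c_0$, then with probability at least $1-c_1/n$,*

$$\|\widetilde\beta-\beta_0\|\le c_1\big(\sqrt{kL/n}+\omega_n\big).$$

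The main result replaces $\sqrt{kL/n}$ by $\sqrt{\log p/n}+kL/n$ for the purpose of selection.

**Theorem 2.** *Assume A1–A5. There are $c_0,c_1>0$, depending only on $(\tau,K,q,\alpha)$, with the following property. Suppose that $\rho\le c_0$, $y\ge0$ and*

$$c_1\Big\{\sqrt{\frac{y+\log p}{n}}+\frac{k\log(np)}n+\omega_n\Big\}\ \le\ \lambda\ \le\ \frac12\min_{j\in\mathcal A_0}|\beta_{0j}|.$$

*Then, with probability at least $1-c_1(e^{-y}+1/n)$,*

$$\widehat{\mathcal A}=\mathcal A_0\qquad\text{and}\qquad\max_j|\widehat\beta_j-\beta_{0j}|\le c_1\Big\{\sqrt{\frac{y+\log k}n}+\rho^2\Big\}.$$

The next theorem shows that both terms of (1.1) are needed.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$, and let $K$ exceed a constant depending on $(\tau,q,\alpha)$. There are $c_2>0$ and $p_0$, independent of $(n,p,k)$, such that the following holds whenever $p\ge p_0$ and $2\le k\le p^{1/2-\varepsilon}$. For every selection rule, randomized or not, some law satisfying A1–A5 has these properties:*

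*(i) $\beta_0$ has at most two nonzero entries, each at least $c_2\min(1,r_n)$ in absolute value;*

*(ii) $S_0$ follows the index model, and so does $G_0$ if $q\ge2$;*

*(iii) the rule fails to return $\mathcal A_0$ with probability at least $1/3$.*

Take $y=\log n$ in Theorem 2. Since $L=O(\log p)$ when $p\ge n^\varepsilon$, and $\omega_n=o(n^{-1/2})$ when $\alpha>q$, the two bounds match.

**Corollary 1.** *Let $\varepsilon$ and $K$ be as in Theorem 3. Suppose that $\alpha>q$, $p\ge n^\varepsilon$, $k\le p^{1/2-\varepsilon}$ and $k\log p=o(n)$. Consider the laws satisfying A1–A5 whose nonzero coefficients are all at least $cr_n$ in absolute value. Uniformly consistent selection over these laws is possible if the constant $c$ is large enough, and impossible if it is small enough.*

**Remark 2.** For coefficients bounded away from zero, thresholding $\widetilde\beta$ at $\sqrt\rho$ is selection consistent under A1–A4 whenever $k\log(np)=o(n)$, for every $\alpha>0$.

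If $p$ is fixed, no dimension reduction is needed at all. Suppose that $S_0$ is $K'$-Lipschitz in $x$ uniformly in $t$, as Wang, Zhou and Li assume. Then A4 holds, after enlarging $K$, with $q=k=p$, $\alpha=1$, $\Gamma$ the identity, and $g(t,z)=\min[1,\inf_x\{S_0(t|x)+K'\|z-x\|\}]$.

## 3. Discussion

In the setting of Corollary 1 there are two regimes. If $k\lesssim\sqrt{n/\log p}$, selection is possible at the order $\sqrt{\log p/n}$ familiar from uncensored linear regression. Beyond that point the order is $k\log p/n$. The proof of Theorem 3 traces this cost to covariates that have no effect on the target quantile but act jointly on early failure and censoring.

We have not shown that $\omega_n$ is optimal when $\alpha\le q$, and we do not claim a normal limit for $\widehat\beta$. Adaptation to unknown $k$, and the signal strength attainable in polynomial time, are also not addressed here.

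## Appendix

In the proofs of Theorems 1 and 2, $c_0$ is small enough that $n$ is large, $2h\le\eta$ and $\Delta\le\eta$.

*Rounding.* Let $T^\circ=[T]$ and $C^\circ=[C]-\Delta/2$, with conditional survival curves $S^\circ$ and $G^\circ$. We have $O=\min(T^\circ,C^\circ)$ unless $[T]=[C]<\infty$. By conditional independence and A2, that event has probability at most $K\Delta+P(T\le-R)\lesssim n^{-3}$. At a cost of $O(n^{-2})$ in probability, we may therefore analyze the procedure with $O=\min(T^\circ,C^\circ)$ for every subject. The conditional law $P_x$ of $O$ then satisfies $P_x(O>t)=S^\circ(t|x)G^\circ(t|x)$.

*Typical covariates.* Fix one of $S_0,G_0$ that follows (2.2), and let $U^\circ$ be the corresponding one of $S^\circ,G^\circ$. Let $\Gamma^*$ be the approximation to its matrix $\Gamma$ from Section 2.3. Let $U^*$ be the working curve of the same kind built from its link and $\Gamma^*$. Rounding $\beta_0$ towards zero gives $b^*\in\mathcal B$ with $\operatorname{supp}b^*\subset\mathcal A_0$ and $\|b^*-\beta_0\|\le1/n$.

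Let $\mathcal X$ be the set of $x$ satisfying

$$P(T\le-R|x)\le K\Delta,\qquad|x^T\beta_0|\le R-1,\qquad|x^T(b^*-\beta_0)|\le\eta,$$

$$\|x\|_\infty^2\le4K^2L,\qquad\|\Gamma^Tx\|_\infty\le R,\qquad\|(\Gamma-\Gamma^*)^Tx\|_\infty\le n^{-1/(\alpha\wedge1)}.$$

By A1, A2 and Markov's inequality, $P(x\notin\mathcal X)\lesssim n^{-3}$. For $x\in\mathcal X$,

$$\sup_t|U^*(t|x)-U^\circ(t|x)|\lesssim1/n,\qquad\sup_{t\le R}|S^\circ(t|x)-S_0(t|x)|\le K\Delta.\tag{A.1}$$

Call round $i$ of a run *good* if $x_i\in\mathcal X$ and $\bar t_i\le x_i^T\beta_0+2\eta$. Let $n_{\rm bad}$ count the other rounds. In a good round, $\bar t_i\le R$, and $P_{x_i}\in\mathcal C_i$ by A3 because $O\ge Y-\Delta/2$.

Let $\mathcal F_i$ be the history of the run through round $i$. For runs on the second half, it includes everything computed from the first half.

**Lemma 1.** *Let $U,V$ be curves of opposite kinds.*

*(i) Suppose that $P(O>\cdot)=U'V'$, where $U',V'$ have the kinds of $U,V$, and that $P(O>t)\ge1/K$. If $U=U'$ or $V=V'$, then $E_P\psi_t(O;U,V)=U'(t)$.*

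*(ii) $\psi_t(o;U,V)$ is bounded, and is Lipschitz in $U$ and in $V$ for the supremum norm on $(-\infty,t]$. The constants depend only on $K$.*

**Proof.** (i) On $(-\infty,t]$ we have $U',V'\ge1/K$ and $E_PZ=(U'/\underline U)(V'/\underline V)$. If $U=U'$, then $E_PZ=V'/\underline V$ has no jumps at the points summed in (2.3), so the mean is $U'(t)$. If $V=V'$, then $E_PZ=U'/\underline U$ jumps only at those points. The sum telescopes, and the mean is again $U'(t)$.

(ii) Let $\Sigma_t(U,V)$ denote the sum in (2.3). Direct calculation gives

$$\Sigma_t(U,V)=\sum_{u\le t\wedge o}\frac{1/\underline U(u)-1/\underline U(u-)}{\underline V(u)}-\frac{I(o\le t,\ o\text{ of the kind of }U)}{\underline U(o)\underline V(o)}.$$

The function $1/\underline U$ has total variation at most $K$, so $\Sigma_t(U,V)$ is bounded and Lipschitz in $V$. The identity $1+\Sigma_t(U,V)+\Sigma_t(V,U)=Z(t)$ shows that it is also Lipschitz in $U$. ∎

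Define the oracle pseudo-outcome $\psi_i^*(t)=\psi_t^{Q_i,U^\circ}(O_i)$. Lemma 1 and (A.1) show that in a good round,

$$\big|E\{\psi_i^*(t)\mid\mathcal F_{i-1},x_i,Q_i\}-S_0(t|x_i)\big|\le K\Delta\qquad(t\le\bar t_i).\tag{A.2}$$

The next lemma shows that the computed pseudo-outcomes can stand in for the oracle ones.

**Lemma 2.** *Assume A1–A4. For any run with $N$ tasks and any $y\ge0$, with probability at least $1-2e^{-y}$,*

$$\max_{r\le N}\Big|\sum_{i=1}^n\mu_{ir}(\widehat\psi_i-\psi_i^*)\Big|\lesssim n\rho^2+\log N+y+n_{\rm bad}.$$

**Proof.** Put $H=kL+\log N+y+n_{\rm bad}$.

*Step 1: all tests are passed.* By Theorem 2.7.1 of van der Vaart and Wellner (1996), a Hölder ball on $[-R,R]^q$ has supremum-norm $\epsilon$-entropy $O(R^q\epsilon^{-q/\alpha})$. Apply this at $O(R/\epsilon)$ equally spaced times, and use the Lipschitz property in $t$. This gives

$$\log|\mathcal N_l|\lesssim kL+R^{q+1}\epsilon_l^{-\gamma}.$$

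By Lemma 1(ii), for small $\kappa$ all tests are bounded by $1/2$, and those of level $l\ge1$ by $\theta_l/2$. By Lemma 1(i), $E_Q\phi(Q,O)=0$ for every test $\phi$ and every $Q\in\mathcal Q_i$.

For each $P\in\mathcal C_i$, its nearest $Q\in\mathcal Q_i$ therefore has $E_P\bar\phi_i(Q,O)\le1/n$. By von Neumann's minimax theorem, the minimum of (2.4) is at most $1/n$. Given $\mathcal F_{i-1}$ and $x_i$, the total capital thus grows in expectation by a factor of at most $1+1/n$ in a good round, and at most $3/2$ in any other round.

Dividing by these factors gives a nonnegative supermartingale starting at one. Hence, with probability at least $1-e^{-y}$, the final total capital is at most $\exp(1+n_{\rm bad}+y)$. Write $\phi_i$ for the realized value of a test in round $i$, and recall that $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. On this event, every test of level $l$ satisfies

$$\sum_i\phi_i\le\sum_i\phi_i^2+O(H+R^{q+1}\epsilon_l^{-\gamma}).\tag{A.3}$$

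*Step 2: the forecasts learn the structured curve.* Choose $U^{(l)}\in\mathcal N_l$ within $\epsilon_l$ of $U^*$ and of the same kind. Let $D_i$ be the supremum distance on $(-\infty,\bar t_i]$ between $U^{(0)}(\cdot|x_i)$ and the curve of $Q_i$ of that kind.

Write the realized test (T1) for $U^{(0)}$ as $\kappa\xi_i$, and let $\bar\xi_i=E(\xi_i|\mathcal F_{i-1},x_i,Q_i)$. Then $|\xi_i|\le K_1D_i$, where $K_1$ depends only on $K$. In a good round, Lemma 1 and (A.1) show that the pseudo-outcome in (T1) has conditional mean $U^{(0)}(t^*)+O(\epsilon_0)$. Therefore

$$\bar\xi_i\ge D_i^2-O(\epsilon_0D_i)\ge D_i^2/2-O(\epsilon_0^2).$$

In any other round, $\bar\xi_i\ge D_i^2/2-O(1)$.

By Hoeffding's lemma, $\exp\{\kappa\sum(\bar\xi_i-\xi_i)-\kappa^2K_1^2\sum D_i^2/2\}$ is a supermartingale. Its final value is thus at most $e^y$ with probability at least $1-e^{-y}$. Combining this with (A.3) and $n\epsilon_0^2=\epsilon_0^{-\gamma}\le n^{1-\zeta}$ gives

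$$\frac\kappa2\sum_iD_i^2\le\frac32\kappa^2K_1^2\sum_iD_i^2+O(H+R^{q+1}n^{1-\zeta}).$$

For $\kappa\le1/(6K_1^2)$, it follows that $\sum_iD_i^2\lesssim H+R^{q+1}n^{1-\zeta}$.

*Step 3: chaining.* Let $\psi_i^{(l)}=\psi^{Q_i,U^{(l)}}(O_i)$. The tests (T2) for $U^{(0)}$ are $O(D_i)$. So (A.3) and Step 2 give

$$\Big|\sum_i\mu_{ir}(\widehat\psi_i-\psi_i^{(0)})\Big|\lesssim H+R^{q+1}n^{1-\zeta}.$$

For $l\ge1$, the tests (T3) and the identity $n\theta_l^2=\epsilon_l^{-\gamma}$ give

$$\Big|\sum_i\mu_{ir}(\psi_i^{(l)}-\psi_i^{(l-1)})\Big|\lesssim\frac{\epsilon_l}{\theta_l}(H+R^{q+1}\epsilon_l^{-\gamma})\le2^{-l}H+R^{q+1}\sqrt n\,\epsilon_l^{1-\gamma/2}.$$

The function $\sqrt n\,\epsilon^{1-\gamma/2}$ is monotone on $[n^{-1/\gamma},\epsilon_0]$ and is at most $n^{1-\zeta}$ at both endpoints. Finally, Lemma 1(ii) and (A.1) give

$$\sum_i|\mu_{ir}(\psi_i^{(J)}-\psi_i^*)|\lesssim n\epsilon_J+1+n_{\rm bad}\lesssim n^{1-\zeta}+H.$$

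Since $J\lesssim\log n$, these bounds add up to $O(H+n\omega_n)$. ∎

**Proof of Theorem 1.** Define

$$M(b,b')=E\Big[\operatorname{sign}\{x^T(b'-b)\}\big\{S_0(\min(x^Tb,\,x^Tb'+\eta)|x)-1+\tau\big\}\Big].$$

Consider the pairs with $b=b^*$ or $b'=b^*$. In their runs, every round with $x_i\in\mathcal X$ is good. Replace $\widehat\psi_i$ by $\psi_i^*$ in $\widehat M(b,b')$. By (A.2), the resulting summands are bounded and have conditional mean $M(b,b')+O(n^{-3})$ given $\mathcal F_{i-1}$.

Apply Lemma 2 and Azuma's inequality with $y=\log(n|\mathcal B|)$. With probability $1-O(1/n)$, all these pairs satisfy

$$|\widehat M(b,b')-M(b,b')|\lesssim e_n:=\sqrt{kL/n}+\omega_n.\tag{A.4}$$

The function $S_0$ is $K$-Lipschitz in $t$, so replacing $1-\tau$ by $S_0(x^Tb^*|x)$ changes $M$ by $O(1/n)$. After this replacement, monotonicity of $S_0$ makes the integrand of $M(b^*,b')$ nonpositive and that of $M(b,b^*)$ nonnegative. Using the Lipschitz property once more,

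$$M(b^*,b')\le O(1/n),\qquad M(b,b^*)\ge E\big[\underline f(x)\min\{|x^T(b-\beta_0)|,\eta\}\big]-O(1/n).$$

For $0<\vartheta\le1$ we have $\min(|z|,\eta)\ge\vartheta|z|-\vartheta^2z^2/\eta$. By A1 and A2, the last expectation is therefore at least

$$\vartheta\|b-\beta_0\|/K-O(\vartheta^2\|b-\beta_0\|^2).$$

Since $\|b-\beta_0\|\le2K$, a small constant $\vartheta$ makes this $\gtrsim\|b-\beta_0\|$. On the other hand, (A.4) and the definition of $\widetilde\beta$ give

$$M(\widetilde\beta,b^*)\le\max_{b'}\widehat M(\widetilde\beta,b')+O(e_n)\le\max_{b'}\widehat M(b^*,b')+O(e_n)\le O(e_n).$$

Hence $\|\widetilde\beta-\beta_0\|\lesssim e_n$. ∎

For Theorem 2, condition on an outcome of the first stage for which the bound of Theorem 1 holds. Put $v=\widetilde\beta-b^*$, so that $\|v\|\lesssim\rho=h^2$. By A1,

$$E(x^Tv/h)^4\lesssim\rho^2,\qquad E(x^Tv/h)^8\lesssim\rho^4.$$

Chebyshev's inequality gives an event $\mathcal E$ of probability $1-O(1/n)$ on which the second half satisfies

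$$x_i\in\mathcal X\ \text{ for all }i,\qquad\sum_i(x_i^Tv/h)^4\lesssim n\rho^2.\tag{A.5}$$

This event is the same for all runs.

**Lemma 3.** *Assume A1–A5. Let $A\supset\mathcal A_0$ with $|A|\le2k$, and let $u$ be a unit vector supported in $A$. For any $y\ge0$, on $\mathcal E$ and outside an event of probability at most $5e^{-y}$,*

$$|\widehat\theta(A,u)-u^T\beta_0|\lesssim\sqrt{y/n}+y/n+\rho^2.$$

**Proof.** Call $x_i$ *regular* if $x_i\in\mathcal X$ and $|x_i^Tv|\le h$. The round is then good, and $x_i^Tb^*\in[t_i-h,t_i+h]\subset I_{x_i}$. The probability that $x_i$ is irregular is $O(\rho^2)$. On $\mathcal E$, (A.5) gives $n_{\rm bad}\lesssim n\rho^2$.

The run has $\log N\lesssim kL$. By Lemma 2, on $\mathcal E$ and outside probability $2e^{-y}$, all tasks (2.6) and (2.7) satisfy

$$\Big|\sum_i\mu_{ir}(\widehat\psi_i-\psi_i^*)\Big|\lesssim n\rho^2+y.\tag{A.6}$$

Because $v$ is supported in $A\cup\operatorname{supp}\widetilde\beta$, (2.5) yields the identity

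$$\widehat\theta(A,u)-u^Tb^*=\frac{s_n^Tv}n+\frac1n\sum_iw_i\big\{\widehat\psi_i(t_i)-1+\tau+(x_i^Tv)\,\partial_i\widehat\psi_i\big\}.\tag{A.7}$$

*The second term of (A.7).* Since $|\partial_i\widehat\psi_i|\lesssim1/h$, inserting the indicator from (2.6) with $b=b^*$ changes this term by $O\{n^{-1}\sum_i(x_i^Tv/h)^4\}=O(\rho^2)$. By (A.6), we may then replace $\widehat\psi_i$ by $\psi_i^*$ at a cost of $O(\rho^2+y/n)$.

The resulting summands are bounded. For regular $x_i$, (A.2) shows that their conditional mean given $\mathcal F_{i-1}$ and $x_i$ is

$$w_i\big\{S_0(t_i|x_i)-1+\tau+(x_i^Tv)\,\partial_iS_0(\cdot|x_i)\big\}+O(\Delta).$$

By A5,

$$S_0(t_i|x_i)=S_0(x_i^Tb^*|x_i)-f_0(t_i|x_i)\,x_i^Tv+O\{(x_i^Tv)^2\},\qquad\partial_iS_0(\cdot|x_i)=f_0(t_i|x_i)+O(h^2).$$

That conditional mean is therefore

$$O\big\{(x_i^Tv)^2+h^2|x_i^Tv|+|x_i^T(b^*-\beta_0)|+\Delta\big\}.$$

Averaging over $x_i$, irregular values included, gives $O(\rho^2)$. By Azuma's inequality, outside probability $2e^{-y}$ the second term of (A.7) is $O(\sqrt{y/n}+y/n+\rho^2)$.

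*The first term of (A.7).* Let $d_i=s_i-s_{i-1}$ and $\Xi=\max_i\|d_i\|^2$. On $\mathcal E$ we have $\|x_i^A\|^2\lesssim kL$, so $\Xi\lesssim kL/\rho\le n\rho$. Whenever $\|s_{i-1}\|>2\Xi$,

$$\|s_i\|\le\|s_{i-1}\|+a_i^Td_i+\frac{\|d_i\|^2}{2\|s_{i-1}\|}\le\|s_{i-1}\|+a_i^Td_i+\frac14.$$

Let $m\le n$ be the largest index with $\|s_{m-1}\|\le2\Xi$, which exists because $s_0=0$. Put

$$X_i=a_i^Tu-w_iz_i\,\partial_i\psi_i^*+1/4.$$

Sum the preceding inequality over $i>m$, and apply (A.6) to the task (2.7) with index $m$. This gives

$$\|s_n\|\le2\Xi+\sqrt\Xi+\sum_{i>m}X_i+O(n\rho+y/\rho).\tag{A.8}$$

We now show that $X_i$ has negative drift. We have $w_iz_i=2K|z_i|I(|z_i|\le1/h)$. For regular $x_i$, (A.2) gives

$$E(\partial_i\psi_i^*|\mathcal F_{i-1},x_i)\ge\underline f(x_i)-K\Delta/h.$$

In averaging over $x_i$, there are three errors. The truncation of $z_i$ costs $O(h)$ by A1. Irregular $x_i$ cost $O(\rho/h)=O(h)$ by the Cauchy–Schwarz inequality. Rounding costs $O(\Delta/h)=O(h)$. Hence A2 gives

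$$E(w_iz_i\,\partial_i\psi_i^*|\mathcal F_{i-1})\ge2K\,E\{\underline f(x_i)|z_i|\mid\mathcal F_{i-1}\}-O(h)\ge2-O(h)\ge3/2$$

when $c_0$ is small. Thus $E(X_i|\mathcal F_{i-1})\le-1/4$.

Also $|X_i|\lesssim1/\rho$ and $E(X_i^2|\mathcal F_{i-1})\lesssim1/\rho$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $E(e^{c\rho X_i}|\mathcal F_{i-1})\le1$ for a small constant $c$. By Markov's inequality and a union bound, outside probability $e^{-y}$,

$$\max_{1\le m\le n}\sum_{i>m}X_i\le\frac{y+\log n}{c\rho}.$$

Now (A.8) gives $\|s_n\|\lesssim n\rho+y/\rho$, and so $|s_n^Tv|/n\lesssim\rho^2+y/n$. Since $|u^T(b^*-\beta_0)|\le1/n\le\rho^2$, the lemma follows. ∎

**Proof of Theorem 2.** We may assume $y\le\log n$, since the case $y=\log n$ implies the result for larger $y$. For $1\le m\le k$, consider two families of contrasts in (2.8).

(a) Take $A=\mathcal A_0$, any $B$ of size $m$ disjoint from it, and any $\sigma$. The true contrast is zero. There are at most $(2p)^m$ such contrasts.

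(b) Take any $A$ with $|A|\le|\mathcal A_0|$ for which $B=\mathcal A_0\setminus A$ has size $m$, and let $\sigma$ be the signs of $\beta_0$ on $B$. The true contrast is at least $2\lambda\sqrt m$. Such an $A$ arises from $\mathcal A_0$ by deleting $m$ indices and adding at most $m$, so there are at most $(2p)^{2m}$ such contrasts.

In both families $A\cup B\supset\mathcal A_0$. Apply Lemma 3 with $y_m=m\{y+3\log(2p)\}$, and note that $y_m/n\lesssim\rho^2$. The exceptional probabilities sum to at most

$$\sum_{m\ge1}10(2p)^{2m}e^{-y_m}\le4e^{-y}.$$

On $\mathcal E$ and outside these exceptional events, every contrast of size $m$ in (a) or (b) has error

$$O\big[\sqrt m\,\{\sqrt{(y+\log p)/n}+\rho^2\}\big],$$

which is less than $\lambda\sqrt m$ when $c_1$ is large.

By (a), $\mathcal A_0$ is adequate. Any other set of size at most $|\mathcal A_0|$ omits an element of $\mathcal A_0$, and so is inadequate by (b). Therefore $\widehat{\mathcal A}=\mathcal A_0$.

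On this event, $\widehat\beta_j=\widehat\theta(\mathcal A_0,e_j)$ for $j\in\mathcal A_0$. Lemma 3 with $y+\log k$ in place of $y$, and a union bound over $j$, give the bound on $\widehat\beta$. The first stage and $\mathcal E$ fail with probability $O(1/n)$. ∎

**Proof of Theorem 3.** Let $x_1=1$, and let $x_2,\dots,x_p$ be independent uniform signs. For $A\subset\{3,\dots,p\}$ of size $m\le k$, put $Z_A=m^{-1/2}\sum_{j\in A}x_j$.

*A mixture bound.* Suppose that under $P_A$ the conditional law of $(Y,\delta)$ is a fixed function of $(x_2,Z_A)$. Let $\bar P$ have the same law of $(x_2,Y,\delta)$, with $x_3,\dots,x_p$ independent of this triple. Put $\ell_A=dP_A/d\bar P$.

Given $(x_2,Y,\delta)$, the function $\ell_A$ is symmetric in $(x_j)_{j\in A}$ and has mean one. Hence

$$\ell_A=1+\sum_{\emptyset\ne D\subset A}b_{|D|}\prod_{j\in D}x_j,$$

where the $b_r$ depend on $(x_2,Y,\delta)$ but not on $A$. Orthogonality gives the following inequality, of the type in Dembo, Kagan and Shepp (2001):

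$$E_{\bar P}(\ell_A\ell_{A'})-1=\sum_{r\ge1}\binom{|A\cap A'|}{r}E_{\bar P}b_r^2\le\frac{|A\cap A'|}m\operatorname{var}_{\bar P}(\ell_A).$$

Suppose that

$$\operatorname{var}_{\bar P}(\ell_A)\le\frac{\varepsilon m\log p}{2n}.\tag{A.9}$$

Let $A,A'$ be independent and uniform, and note that $P(D\subset A')\le\{m/(p-2)\}^{|D|}$. The chi-squared divergence of the uniform mixture of the $P_A^{2n}$ from $\bar P^{2n}$ is then at most

$$Ep^{\varepsilon|A\cap A'|}-1\le\Big(1+\frac{mp^\varepsilon}{p-2}\Big)^m-1\le\exp\Big(\frac{p^{1-\varepsilon}}{p-2}\Big)-1.$$

For $p\ge p_0$, the total variation distance is therefore at most $1/3$. If the support of $\beta_0$ under $\bar P$ differs from its support under every $P_A$, then any rule errs with probability at least $1/3$ under one of these laws.

We give two constructions. Put $\pi_1=1-\tau/2$ and $\pi_2=1-3\tau/4$, so that $1-\tau<\pi_2<\pi_1<1$. In both constructions,

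$$\vartheta^2=c\min(1,m\log p/n)$$

for a small constant $c=c(\tau,\varepsilon)$.

*The term $\sqrt{\log p/n}$.* Take $m=1$, $A=\{j\}$ and $C=\infty$. Let $T$ be uniform on $[3,4]$ with probability $\pi_2/(1+\vartheta x_j)$, and uniform on $[0,1]$ otherwise. Its $\tau$th conditional quantile is

$$4-(1-\tau)(1+\vartheta x_j)/\pi_2.$$

The support is $\{1,j\}$, and $|\beta_{0j}|\ge(1-\tau)\vartheta$. Under $\bar P$, the mass on $[3,4]$ is the constant $\pi_2/(1-\vartheta^2)$, and the support is $\{1\}$.

*The term $k\log p/n$.* Take $m=k-1$ and $\xi=\vartheta\sin Z_A$. Then $E\xi=0$, and

$$\varsigma:=E\xi^2=\vartheta^2\{1-\cos^m(2/\sqrt m)\}/2\gtrsim\vartheta^2,$$

because the expression in braces is positive for each $m$ and tends to $1-e^{-2}$.

Under $P_A$, let $T$ and $C$ be independent given $x$. Let $T$ be uniform within each of $[0,1]$, $[2,3]$ and $[3,4]$, with respective masses

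$$1-\pi_1(1+\xi),\qquad\pi_1(1+\xi)-\pi_2,\qquad\pi_2.$$

Let $C$ be uniform on $[1,2]$ with probability $(1-x_2\xi)/2$, and infinite otherwise. The $\tau$th quantile of $T$ is the constant $4-(1-\tau)/\pi_2$, so the support is $\{1\}$.

The observed time is uniform within each of four cells, with the following conditional probabilities.

| Cell | Under $P_A$ | Under $\bar P$ |
|---|---|---|
| failure in $[0,1]$ | $1-\pi_1(1+\xi)$ | $1-\pi_1$ |
| censored in $[1,2]$ | $\pi_1(1+\xi)(1-x_2\xi)/2$ | $\pi_1(1-x_2\varsigma)/2$ |
| failure in $[2,3]$ | $\{\pi_1(1+\xi)-\pi_2\}(1+x_2\xi)/2$ | $\{\pi_1(1+x_2\varsigma)-\pi_2\}/2$ |
| failure in $[3,4]$ | $\pi_2(1+x_2\xi)/2$ | $\pi_2/2$ |

The last column also arises from conditionally independent times. Give $C$ mass $(1-x_2\varsigma)/2$ on $[1,2]$, and give $T$ the three masses

$$1-\pi_1,\qquad\pi_1-\frac{\pi_2}{1+x_2\varsigma},\qquad\frac{\pi_2}{1+x_2\varsigma}.$$

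The $\tau$th quantile of this $T$ is exactly

$$4-(1-\tau)(1+x_2\varsigma)/\pi_2.$$

So (2.1) holds under $\bar P$, with support $\{1,2\}$ and $|\beta_{02}|\gtrsim\vartheta^2$.

*Verification.* In both constructions, the cell probabilities are bounded away from zero and vary by $O(\vartheta)$ with $Z_A$. Thus $\operatorname{var}_{\bar P}(\ell_A)\lesssim\vartheta^2$, and (A.9) holds for small $c$.

For a unit vector $a$, the variable $|a^Tx|$ is distributed as the absolute value of a normalized Rademacher sum. It is therefore sub-Gaussian, and $E|a^Tx|\ge3^{-1/2}$. All the quantiles stay in a compact subinterval of $(3,4)$ depending only on $\tau$. There the density is constant in $t$, and both the density and the follow-up probability are bounded below. This gives A1–A3 and A5 for large $K$.

Each conditional survival function is piecewise linear in $t$. It depends smoothly on $\sin Z_A$ or on a sign $x_j=\sin(\pi x_j/2)$, or on both. Every $S_0$ uses at most one index and every $G_0$ at most two, in at most $k$ covariates. This gives A4 and (ii).

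Finally, all intercepts exceed $3$. Choosing the construction with the larger nonzero slope gives (i) and (iii). ∎
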